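# Markovian Compression Without Mixing: Hiding the Past Gives Near-Optimal Rates for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization in which each of $n$ workers sends $m$ of the $d$ coordinates of its gradient per round, chosen by a history-dependent rule that the workers run independently. Let $\alpha=d/m$. For smooth convex local functions whose average is strongly convex with condition number $\kappa$, we give a method that converges linearly in $\tilde O(\alpha+(1+\alpha/\sqrt n)\sqrt\kappa)$ rounds with high probability. It covers `BanLast` with every history size $K\le\alpha-1$, including a round robin that never mixes, and `KAWASAKI` with $K\le 3\alpha/4$. Up to logarithms, which include $\log d$, this is the optimal rate for independent unbiased compression. We prove a matching lower bound for zero-respecting methods. The main tool is a concentration inequality for adaptive queries on a sample drawn without replacement, when only a coarse label of each drawn element is revealed. For $K\le3\alpha/4$ and compressed gradient differences, the same tool gives the non-convex rate of `MARINA` up to logarithms.

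## 1 Introduction

Training a model on many devices leads to the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ has access to $f_i$. Sending gradients to the server is often the main cost. A sparsifier reduces it by transmitting only a *mask* of $m=d/\alpha$ coordinates.

When masks are redrawn independently in every round, the strongly convex case is well understood. `ADIANA` (Li et al., 2020) needs

$$\tilde O\Big(\alpha+\Big(1+\frac{\alpha}{\sqrt n}\Big)\sqrt\kappa\Big)\tag{2}$$

rounds, and this is optimal for linear-spanning methods with independent unbiased compressors (He et al., 2023). The factor $1/\sqrt n$ is the reason compression pays off. Without it, the total traffic is no smaller than that of uncompressed accelerated descent.

Veprikov et al. (2026) proposed drawing the masks from a Markov chain that avoids recently sent coordinates, and reported good experimental results. Their accelerated guarantee is of order $\alpha^2\tau^{4/3}\kappa^{2/3}$, where $\tau$ is the mixing time, plus a sublinear term caused by heterogeneity. It does not improve with $n$, so it certifies no saving in traffic. They name four obstacles: the square of $\alpha$, the mixing time, the exponent of $\kappa$, and the absence of a theory of variance reduction. This leaves two questions:

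- *Can Markovian compression provably reduce total communication, and by how much?*
- *Must the rate depend on how quickly the compressor forgets its past?*

### 1.1 Our contributions

- **The optimal rate, with no mixing time.** For smooth convex $f_i$, strongly convex $f$ and independent workers, we attain (2) with `BanLast` for all $K\le\alpha-1$ and with `KAWASAKI` for $K\le3\alpha/4$ (Corollary 1). Workers send masked gradients and nothing else. The server stores $nd$ partial derivatives. No data similarity is assumed. Theorem 2 covers general exchangeable masks and also non-convex $f_i$ with strongly convex average.

- **A matching lower bound.** If $n,\kappa\ge2$ and $d\ge\sqrt\kappa$, no zero-respecting method improves on (2) by more than logarithms, whatever the exchangeable mask process (Theorem 3).

- **The non-convex case.** For $K\le3\alpha/4$, if workers may compress gradient differences, an $\varepsilon$-stationary point is found with probability $2/3$ in $\tilde O(\alpha+(1+\alpha/\sqrt n)L\Delta_0/\varepsilon^2)$ rounds. Here $\Delta_0$ bounds the initial gap (Theorem 4).

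- **A new way to handle dependence.** The usual analysis waits until the masks forget the iterates. We instead prevent the iterates from learning the masks (Lemma 1).

### 1.2 Related work

**Compressed communications.** Variance reduction for unbiased compressors was developed in `DIANA` (Mishchenko et al., 2019), `ADIANA`, and `MARINA` (Gorbunov et al., 2021). These analyses use conditional unbiasedness, which Markovian masks lack. We use the power-of-two rounding of Horváth et al. (2022), but to hide information rather than to save bits. Our optimization template is standard: an accelerated proximal point loop (Frostig et al., 2015; Lin et al., 2015) around an accelerated stochastic method (Lan, 2012) with the `SVRG` estimator (Johnson and Zhang, 2013).

**Markovian stochasticity and shuffling.** Beznosikov et al. (2023) obtain acceleration under general Markovian noise at a cost linear in the mixing time. Even (2023) uses hitting times for variance reduction along a random walk. Reshuffling is now known to match independent sampling for convex `SGD` (Liu, 2026) and for strongly convex coordinate descent (Li and Sun, 2026). Yang et al. (2026) study masks drawn without replacement for memory-efficient training. None of these results gives the speedup in (2) for workers that mask different functions.

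**Adaptivity and reuse of randomness.** Blanc (2023) showed that queries with few possible outputs, evaluated on fresh subsamples of a fixed dataset, generalize under adaptivity. Lemma 1 is in that spirit, but our sample is depleted as it is read, and the proof uses stable polynomials (Borcea et al., 2009). Randomly shifted rounding as a way to reuse randomness goes back to Saks and Zhou (1999); see also Impagliazzo et al. (2022).

### 1.3 Technical preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\alpha=d/m$ and $\kappa=L/\mu$. Norms are Euclidean, and $B_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle$. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $d$, and of the inverse accuracy and failure probability.

In round $t$ the server broadcasts a point. Worker $i$ returns the coordinates $\nu_t^i\subseteq[d]$ of its gradient at that point, with their indices, where $|\nu^i_t|=m$.

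**Assumption 1 (Smoothness).** Each $f_i$ is $L_i$-smooth, and $\frac1n\sum_iL_i^2\le L^2$.

**Assumption 2 (Strong convexity).** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$.

**Assumption 3 (Convex workers).** Each $f_i$ is convex and $L$-smooth.

**Assumption 4 (Masks).** The sequences $(\nu_t^i)_{t\ge1}$ are independent across workers and do not depend on the data or on the server. Each is *exchangeable*: its law is unchanged when one permutation of $[d]$ is applied to all its masks.

Any data-independent schedule, even a deterministic one, becomes exchangeable once the worker relabels its coordinates by a single private random permutation.

**Definition 1 (Regularity).** A window of $H$ consecutive rounds is *regular* for a worker if the worker sends every coordinate at least once and at most $M$ times in it. A compressor is *$(H,M,\delta_0)$-regular* if each such window is regular with probability at least $1-\delta_0>0$. We put $\beta:=\alpha M/H$. Counting transmissions shows that $\beta\ge1$.

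## 2 Main results

### 2.1 Markovian compressors

**Definition 2 (Repulsive compressor).** A compressor with history size $K<\alpha$, started from the empty history, is *repulsive* if:

1. the law of the next mask depends only on the last $K$ masks and is equivariant under permutations of $[d]$;
2. a coordinate absent from those $K$ masks is at least as likely to be sent as any other coordinate.

`BanLast`, which draws $m$ coordinates uniformly among those absent from the last $K$ masks, is repulsive. `KAWASAKI` gives each coordinate a weight that decreases with its number of recent appearances. It is repulsive for each of the three order-preserving activations of Veprikov et al., when the mask is drawn by successive weighted sampling without replacement.

**Theorem 1 (Regularity of Markovian compressors).** *Let $\delta_0\le1/2$.*

- *Every repulsive compressor with $K\le3\alpha/4$, and `BanLast` with any $K\le\alpha-1$, is exchangeable and $(H,M,\delta_0)$-regular with $H=K+\lceil\alpha\chi\rceil$ and $M=\lceil24\chi\rceil$, where $\chi=\log(2d/\delta_0)$. Moreover, $\beta\le25$.*
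- *If $\mathbb P\{j\in\nu_{t+\tau}\mid\nu_1,\dots,\nu_t\}\in[\frac1{2\alpha},\frac2\alpha]$ for all $j$ and $t$, then the compressor is regular with $H=\tilde O(\alpha\tau)$, $M=\tilde O(\tau)$ and $\beta\le7$.*

The proof is in Appendix B. The second case covers the general Markovian compressors of Veprikov et al., with $\tau$ their mixing time at accuracy $1/2$.

### 2.2 An anonymous gradient estimator

The server processes the messages in two ways.

**Selection.** Take $W$ disjoint *sampling windows* of $H$ rounds. In each of them mark $R$ disjoint *slots* of $\ell=\lfloor H/R\rfloor$ consecutive rounds. Number all slots $1,\dots,N$, where $N=WR$, and put $r=\ell/(4\alpha WM)$.

1. Give each pair $(i,j)$ an independent uniform label $(e,k)\in[W]\times[M]$. The $k$-th transmission of coordinate $j$ by worker $i$ in window $e$ is called *eligible*.
2. For each worker $i$, draw $(n^i_1,\dots,n^i_N)$ as the first $N$ counts of a multinomial with $d$ trials and probabilities $(r,\dots,r,1-Nr)$.
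3. After slot $s$, keep a uniformly random set $J_s^i$ of $n_s^i$ coordinates among those with an eligible transmission by worker $i$ in that slot. If there are too few, declare failure.

Each pair $(i,j)$ is therefore kept at most once.

**Rounding.** For $\eta>0$, let $\mathcal C(a)$ be the unbiased random rounding of $a\in\mathbb R$ to its two neighbors in $\{0,\pm\eta,\pm2\eta,\pm4\eta,\dots\}$. It satisfies $\mathbb E\,\mathcal C(a)^2\le\frac98a^2+\frac14\eta^2$.

The average of vectors $\Delta_s^1,\dots,\Delta_s^n$ is estimated by

$$h_s=\frac1{nr}\sum_{i=1}^n\sum_{j\in J_s^i}\mathcal C(\Delta^i_{s,j})\,\mathbf e_j ,\tag{3}$$

where $\mathbf e_j$ is the $j$-th basis vector and all roundings are independent.

### 2.3 Accelerated method

Let $D\ge\|x^0-x^*\|$ and $\varepsilon,\delta\in(0,1/2]$. Put $n_*=n/\beta$ if Assumption 3 holds, and $n_*=\sqrt{n/\beta}$ otherwise. For a large absolute constant $C_0$, set

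$$\Lambda=\Big\lceil C_0\log\frac{nd\kappa H}{\varepsilon\delta}\Big\rceil,\qquad \lambda=\max\Big\{\mu,\ L\Big(\frac{180\Lambda^2M}{H}\Big)^2,\ \frac{10^6\Lambda^2L}{n_*}\Big\}.$$

If $\lambda>L$, the server runs Nesterov's method and spends $H$ rounds on each exact gradient. Otherwise it runs Algorithm 2 with

$$W=\Lambda,\quad R=\lceil14\sqrt{L/\lambda}\,\rceil,\quad a_s=\frac s{8L},\quad A_s=\frac{s(s+1)}{16L},\quad\theta=\sqrt{\frac{\mu}{2\lambda}},$$

$$\varrho=\frac{2D}\theta,\quad \eta=\frac{2^{-\Lambda/2}L\varrho}{\sqrt d},\quad\rho=\frac{\varepsilon\theta^2D}{6\sqrt d},\quad k_{\max}=\Big\lceil\frac2\theta\log\frac3{\theta\varepsilon}\Big\rceil .$$

> **Algorithm 1:** `Prox`$(y)$
>
> 1. Set $w=y$ and start a new selection. Let $\Pi$ be the projection onto the ball of radius $\varrho$ around $y$.
> 2. Repeat for $\Lambda$ epochs:
>    - Broadcast $w$ for $H$ rounds and store all $\nabla f_i(w)$. Set $u_0=z_0=w$.
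>    - For the slots $s=1,\dots,R$ of the next sampling window:
>      - broadcast $x_s=(A_{s-1}u_{s-1}+a_sz_{s-1})/A_s$ throughout the slot;
>      - form $h_s$ by (3) with $\Delta_s^i=\nabla f_i(x_s)-\nabla f_i(w)$;
>      - set $g_s=\nabla f(w)+h_s+\lambda(x_s-y)$ and $z_s=\Pi(z_{s-1}-a_sg_s)$;
>      - set $u_s=(A_{s-1}u_{s-1}+a_sz_s)/A_s$.
>    - Set $w=u_R$.
> 3. Return $w$.

> **Algorithm 2:** Accelerated method with anonymous messages
>
> 1. Set $v^0=x^0$.
> 2. For $k=0,\dots,k_{\max}-1$:
>    - set $y^k=(x^k+\theta v^k)/(1+\theta)$ and draw $U_k$ uniformly from $[0,1)$;
>    - set $x^{k+1}=\rho\lfloor\texttt{Prox}(y^k)/\rho+U_k\rfloor$, coordinate by coordinate;
>    - set $v^{k+1}=x^k+(x^{k+1}-x^k)/\theta$.
> 3. Return $x^{k_{\max}}$.

**Theorem 2 (Convergence without mixing).** *Let Assumptions 1, 2 and 4 hold, and let every compressor be $(H,M,\delta_0)$-regular. The method above uses*

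$$T=O\Big(\Lambda^4\Big[H+\Big(M+\frac H{\sqrt{n_*}}\Big)\sqrt\kappa\Big]\Big)$$

*rounds. With probability at least $1-\delta-nT\delta_0$, its output $\hat x$ satisfies $\|\hat x-x^*\|\le\varepsilon D$.*

**Sketch proof of Theorem 2.** The iterates can learn about the masks on two time scales.

Within one call to `Prox`, selection makes each coordinate an independent sample of workers drawn without replacement. The estimator is biased, because used workers are missing from later slots and the iterates may adapt to who they are. After rounding, however, a coordinate of $h_s$ depends only on how many sampled workers reported each of logarithmically many values. Lemma 1 shows that the relative bias is then $\tilde O(1/\sqrt n)$, as it would be for non-adaptive queries.

Between calls, the subproblem is solved so accurately that, with high probability, the rounded output equals the rounded exact proximal point. That point does not depend on the masks. Hence the same masks can be reused in every call. The full proof is in Appendices C and D.

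Theorem 1 with $\delta_0\le\delta/(nT)$ gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let the workers run their compressors independently. Accuracy $\varepsilon D$ is reached with probability $1-2\delta$ in the following numbers of rounds.*

- *For the compressors in the first case of Theorem 1: $\tilde O(\alpha+(1+\alpha/\sqrt n)\sqrt\kappa)$ under Assumption 3, and $\tilde O(\alpha+(1+\alpha/n^{1/4})\sqrt\kappa)$ without it.*
- *For those in the second case, after one random relabeling per worker: $\tau$ times these bounds.*

In the first case, under Assumption 3 and for $\alpha\ge\sqrt n$, each worker sends $\tilde O(d+d\sqrt{\kappa/n})$ numbers in total. Uncompressed accelerated descent sends $\tilde O(d\sqrt\kappa)$.

### 2.4 Lower bound

Call a method *zero-respecting* if it starts at $0$ and its broadcasts and output vanish on every coordinate in which all earlier messages were zero. Our method, started at $0$, has this property.

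**Theorem 3 (Optimality).** *Let $n\ge2$, $\kappa\ge2$ and $d\ge\sqrt\kappa$. There is a quadratic problem satisfying Assumptions 1–3 with the following property. For all masks satisfying Assumption 4 and every zero-respecting method that uses at most $c\,(\alpha+(1+\alpha/\sqrt n)\sqrt\kappa)$ rounds, $\|\hat x-x^*\|>\|x^*\|/4$ with probability at least $1/2$. Here $c>0$ is an absolute constant.*

The proof, in Appendix E, adapts the chain argument of He et al. (2023) to masks with memory.

### 2.5 Non-convex case

Here, as in `MARINA`, a worker may apply its mask to the difference of its gradients at two broadcast points.

**Theorem 4 (Non-convex convergence).** *Let Assumption 1 hold and $f(x^0)-\inf f\le\Delta_0$. Let the workers independently run repulsive compressors with $K\le3\alpha/4$. There is a method that, with probability at least $2/3$, returns $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ after*

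$$\tilde O\Big(\alpha+\Big(1+\frac\alpha{\sqrt n}\Big)\frac{L\Delta_0}{\varepsilon^2}\Big)$$

*rounds.*

The method and proof are in Appendix F.

### 2.6 Discussion

- **$d/m$ vs $d^2/m^2$, and $L/\mu$.** Neither the square of the compression ratio nor the exponent $2/3$ is inherent in Markovian compression. Heterogeneity does not prevent linear convergence either.

- **Mixing time.** For integer $\alpha$, `BanLast` with $K=\alpha-1$ repeats its first $\alpha$ masks forever, and Corollary 1 still applies. In the strongly convex case, one random permutation per worker is all the randomness the masks need. Theorem 4 does use mixing, which is why it restricts $K$.

- **Does memory help?** By Theorem 3, it cannot improve the worst-case rate of the best zero-respecting method by more than logarithms. Gains on particular problems, or for simpler methods such as `QSGD`, are not excluded.

- **Limitations.** The constants and logarithms are large, and we report no experiments. We make no claim about unmodified `DIANA` or `MARINA`. A worker free to permute its coordinates afresh in every round could turn any mask into an independent one. That would discard the compressor under study, and it is impossible when the mask dictates which derivatives the worker can compute.

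## Appendix

## A Auxiliary lemmas and facts

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane.

**A.1.** If $g$ is stable and $\partial_C=\sum_{i\in C}\partial/\partial z_i$, then $\partial_Cg$ is stable or identically zero. Indeed, each $\partial_ig/g$ has nonpositive imaginary part on that domain. By the open mapping theorem, their sum vanishes everywhere or nowhere.

**A.2** (Borcea et al., 2009, Theorem 4.9). If $X\in\{0,1\}^n$ has a stable generating polynomial, then $X$ is negatively associated. In particular, $\mathrm{Cov}(X_i,X_l)\le0$ for $i\ne l$. Also, Hoeffding's inequality holds for $\langle a,X\rangle$ when $a\ge0$.

**A.3** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let a Euclidean martingale start at $0$, with increments of norm at most $b$ and conditional second moments summing to at most $V$. Its norm exceeds $\sqrt{2V\chi}+2b\chi/3$ with probability at most $2e^{-\chi}$.

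**A.4** (Nesterov's step; see d'Aspremont et al., 2021). Let $\phi$ be $\lambda$-smooth and $\theta^2\lambda$-strongly convex, with minimizer $x^*$. Put

$$\Psi(x,v)=\phi(x)-\phi(x^*)+\tfrac{\theta^2\lambda}2\|v-x^*\|^2 .$$

If $y=\frac{x+\theta v}{1+\theta}$, $x'=y-\nabla\phi(y)/\lambda$ and $v'=x+(x'-x)/\theta$, then $\Psi(x',v')\le(1-\theta)\Psi(x,v)$.

## B Proof of Theorem 1

Exchangeability follows from equivariance and the empty initial history.

For a repulsive compressor, the conditional inclusion probabilities sum to $m$. Their maximum is attained by each of the at least $d-Km$ coordinates absent from the last $K$ masks. Hence those coordinates have inclusion probability at least $1/\alpha$, and every coordinate has inclusion probability at most $1/(\alpha-K)$.

A coordinate is therefore missed during $H$ rounds with probability at most $(1-1/\alpha)^{\alpha\chi}\le e^{-\chi}$. Note that $H\le3\alpha\chi$.

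- If $K\le3\alpha/4$, its number of transmissions is dominated by a binomial variable of mean at most $12\chi$. It exceeds $24\chi$ with probability at most $e^{-4\chi}$.
- For `BanLast` with larger $K$, that number is always at most $1+H/(K+1)\le1+4\chi$.

A union bound over the coordinates proves the first case.

For the second case put $\chi=\log(2d\tau/\delta_0)$, $k=\lceil2\alpha\chi\rceil$, $H=\tau(k+1)$ and $M=\tau\lceil1+12\chi\rceil$. Split the window into residue classes modulo $\tau$. In the last $k$ rounds of one class, a coordinate is missed with probability at most $e^{-\chi}$. Its count in those rounds is dominated by a binomial variable of mean at most $6\chi$, so it exceeds $12\chi$ with probability at most $e^{-2\chi}$. A union bound over coordinates and classes finishes the proof. ∎

## C Main lemmas

**Lemma 1 (Anonymous sampling).** *Let $\zeta_1,\dots,\zeta_n$ be independent, with $\mathbb P\{\zeta_i=s\}=r$ for $s\in[N]$ and $\zeta_i=\infty$ otherwise, where $Nr\le1/4$. At step $s$ an analyst colors $[n]$ with at most $q$ colors, as a function of the earlier answers. The answer gives, for each color, the number of indices of that color with $\zeta_i=s$.*

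*Fix $s$, put $\pi_s=1-(s-1)r$, and let $a\in\mathbb R^n$ be a function of the answers before step $s$. For $\chi\ge1$, with probability at least $1-8e^{-\chi}$,*

$$\Big|\sum_ia_i\big(\mathbb 1\{\zeta_i\ge s\}-\pi_s\big)\Big|\le(5\sqrt{q\chi}+2\chi)\|a\|.$$

Some restriction on $q$ is needed. With $n$ colors the analyst learns who was drawn, and the left side can be of order $\sqrt n\|a\|$.

*Proof.* If $n<8\chi$, the claim follows from Cauchy–Schwarz. Assume $n\ge8\chi$.

*Reduction to an urn.* Order the indices by $\zeta_i$, breaking ties at random. This is a uniform permutation, independent of the numbers $|\{i:\zeta_i=t\}|$, $t\in[N]$. Condition on those numbers, and let $k=|\{i:\zeta_i<s\}|$. By Hoeffding's inequality, except with probability $2e^{-\chi}$,

$$|1-k/n-\pi_s|\le\sqrt{\chi/(2n)}\le1/4.\tag{4}$$

In that case $k\le n/2$.

Now draw the first $k$ indices one at a time and reveal only the current color of each. This determines all the analyst's answers. Let $X^t$ be the indicator vector of the indices remaining after $t$ draws, and let $p^t$ be its conditional mean given the revealed colors.

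*The conditional law is stable.* Let $C_1,\dots,C_t$ be the color classes revealed so far. The draw sequences consistent with them are exactly the sequences of distinct indices $i_1\in C_1,\dots,i_t\in C_t$, and these are equally likely. So the conditional generating polynomial of $X^t$ is proportional to

$$\partial_{C_t}\cdots\partial_{C_1}(z_1\cdots z_n).$$

It is stable by A.1, and A.2 applies.

*One draw moves the mean only a little.* Write $X=X^t$ and $p=p^t$, with all moments conditional on the past colors. For a current color class $C$, put $Z_C=\sum_{i\in C}p_i$. This class is revealed next with probability $Z_C/(n-t)$. In that case

$$p_i^{t+1}=\frac1{Z_C}\,\mathbb E\Big[X_i\sum_{l\in C\setminus\{i\}}X_l\Big].$$

Hence $v=p-p^{t+1}$ has coordinates

$$v_i=\frac1{Z_C}\Big(p_i^2\,\mathbb 1\{i\in C\}-\sum_{l\in C\setminus\{i\}}\mathrm{Cov}(X_i,X_l)\Big).$$

The covariances are nonpositive, so $v_i\ge0$. Since $\sum_lX_l$ is constant, $-\sum_{l\ne i}\mathrm{Cov}(X_i,X_l)=p_i(1-p_i)$. Therefore $v_i\le p_i/Z_C\le1/Z_C$. Also $\sum_iv_i=1$, because one index is removed.

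It follows that $\|v\|^2\le1/Z_C$. Averaging over the revealed class gives

$$\mathbb E\|v\|^2\le\sum_{C:Z_C>0}\frac{Z_C}{n-t}\cdot\frac1{Z_C}\le\frac q{n-t}.$$

*The movements form a martingale.* The next index is uniform among those remaining, so $\mathbb Ev=p/(n-t)$. Thus $Y^t=\frac n{n-t}p^t-\mathbf 1$ starts at zero and satisfies

$$Y^{t+1}-Y^t=-\frac n{n-t-1}(v-\mathbb Ev).$$

For $t<k\le n/2$ the prefactor is at most $2$. Both $v$ and $\mathbb Ev$ are probability vectors, so each increment has norm at most $2\sqrt2<3$. The conditional second moments sum to at most $k\cdot8q/n\le4q$. By A.3, except with probability $2e^{-\chi}$,

$$\|Y^k\|\le\sqrt{8q\chi}+2\chi .$$

*Conclusion.* The sum to be bounded equals

$$\langle a,X^k-p^k\rangle+(1-k/n)\langle a,Y^k\rangle+(1-k/n-\pi_s)\langle a,\mathbf 1\rangle .$$

Given the colors, $a$ is fixed. Apply A.2 to its positive and negative parts. The first term is then at most $\sqrt\chi\|a\|$ in absolute value, except with probability $4e^{-\chi}$. By (4), the last term is at most $\sqrt{\chi/2}\,\|a\|$ in absolute value. Adding the three bounds proves the claim. ∎

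**Lemma 2 (Selection creates independence).** *Let Assumption 4 hold and $\ell\ge12\Lambda WM$. Then*

$$\frac1{8\beta WR}\le r\le\frac1{4N}.$$

*One can define independent variables $\zeta_{ij}$, each distributed as in Lemma 1, such that $J_s^i=\{j:\zeta_{ij}=s\}$ for all $i,s$ whenever selection does not fail. The probability that all sampling windows are regular and selection fails is at most $2nNe^{-\Lambda}$.*

*Proof.* The bounds on $r$ follow from $H/(2R)\le\ell\le H/R$ and $\beta\ge1$.

Fix a worker $i$. From its first failure onward, define $J_s^i$ to be a uniform $n_s^i$-subset of the coordinates not yet kept. The sets $J_1^i,\dots,J_N^i$ are then always disjoint and have the prescribed sizes.

Given the sizes, their joint law is invariant under permutations of $[d]$. Indeed, the masks are exchangeable and the rule treats coordinates symmetrically. Permutations act transitively on tuples of disjoint sets of given sizes, so this law is uniform. Uniform disjoint sets with multinomial sizes are exactly the level sets of i.i.d. variables $\zeta_{i1},\dots,\zeta_{id}$. Different workers are independent by Assumption 4.

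Now condition on regular masks. The number of eligible coordinates of a worker in a slot is a sum of independent indicators with mean $\ell m/(WM)=4rd$. The demand $n_s^i$ is binomial with mean $rd\ge3\Lambda$. By Chernoff's bounds, the supply is below $2rd$ with probability at most $e^{-\Lambda}$, and the demand exceeds $2rd$ with probability at most $e^{-\Lambda}$. Sum over $i$ and $s$. ∎

We call a run *ideal* if it uses the sets $\{j:\zeta_{ij}=s\}$ and exact gradients at the points $w$. The actual run coincides with it when all windows are regular and selection does not fail. Let $\mathcal F_{s-1}$ be generated by the kept sets and rounding coins of the slots before $s$.

**Lemma 3 (Bias and variance).** *Consider an ideal run with an integer $\Lambda\ge3$. Let the vectors $\Delta_s^i$ be deterministic functions of $h_1,\dots,h_{s-1}$, with entries at most $2^\Lambda\eta$ in absolute value. Put*

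$$e_s=h_s-\frac1n\sum_i\Delta_s^i,\qquad b_s=\mathbb E[e_s\mid\mathcal F_{s-1}],\qquad S_s=\frac1n\sum_i\|\Delta_s^i\|^2+d\eta^2 .$$

*Then $\mathbb E[\|e_s-b_s\|^2\mid\mathcal F_{s-1}]\le2S_s/(nr)$. Moreover, except with probability $8dNe^{-\Lambda}$,*

$$\|b_s\|^2\le\frac{225\Lambda^2}nS_s\quad\text{for all }s\in[N].\tag{5}$$

*Proof.* Given $\mathcal F_{s-1}$, each unused pair is kept independently with probability $r/\pi_s\le4r/3$. Together with the bound on $\mathbb E\,\mathcal C(a)^2$, this gives the variance estimate. It also gives

$$b_{s,j}=\frac1{n\pi_s}\sum_i\Delta^i_{s,j}\big(\mathbb 1\{\zeta_{ij}\ge s\}-\pi_s\big).$$

Generate the roundings from independent uniform coins, one for each slot, worker and coordinate. Fix $j$, and condition on all coins and on all $\zeta_{ij'}$ with $j'\ne j$.

At step $s$, color worker $i$ by $\mathcal C(\Delta_{s,j}^i)$. There are at most $2\Lambda+3\le3\Lambda$ colors, and the color counts determine $h_{s,j}$. By induction, the answers before step $s$ determine $h_1,\dots,h_{s-1}$. They therefore determine both the coloring at step $s$ and the vector $a=(\Delta_{s,j}^i)_{i\in[n]}$.

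Lemma 1 with $\chi=\Lambda$ and $\pi_s\ge3/4$ yields $|b_{s,j}|\le15\Lambda\|a\|/n$. Take a union bound over $s$ and $j$, then sum the squares over $j$. ∎

## D Proof of Theorem 2

If $\lambda>L$, Nesterov's method takes $O(\Lambda H\sqrt\kappa)$ rounds and fails only if a window is irregular. This is at most $O(\Lambda H\sqrt{\lambda/\mu})$, which is within the claimed bound. Assume from now on that $\lambda\le L$.

### D.1 One proximal step

Fix a deterministic $y$ with $\|y-x^*\|\le\varrho$. Let $F(x)=f(x)+\frac\lambda2\|x-y\|^2$, and let $y^+$ be its minimizer. The function $F$ is $2L$-smooth and $\lambda$-strongly convex, and $\|y^+-y\|\le\|y-x^*\|\le\varrho$.

Put $\hat L=L$ under Assumption 3 and $\hat L=L^2/\lambda$ otherwise. By co-coercivity in the first case and strong convexity of $F$ in the second,

$$\frac1n\sum_i\|\nabla f_i(u)-\nabla f_i(v)\|^2\le2\hat L\,B_F(u,v)\quad\text{for all }u,v.\tag{6}$$

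The choice of $\lambda$ and the bound $R\le15\sqrt{L/\lambda}$ give

$$\hat L/\lambda\le n/(10^6\beta\Lambda^2),\qquad\ell\ge12\Lambda^2M .$$

All iterates stay in the ball of radius $\varrho$ around $y$. Hence $|\Delta_{s,j}^i|\le2\sqrt nL\varrho\le2^\Lambda\eta$ for large $C_0$. Lemmas 2 and 3 thus apply, and we analyze the ideal run.

Consider one epoch, with slots numbered $1,\dots,R$. Put

$$G=F(w)-F(y^+),\qquad B_s=B_F(y^+,x_s),\qquad V_s=A_s\big(F(u_s)-F(y^+)\big)+\tfrac12\|z_s-y^+\|^2 .$$

We have $A_s=A_{s-1}+a_s$, $u_s-x_s=\frac{a_s}{A_s}(z_s-z_{s-1})$ and $La_s^2/A_s\le1/4$. Smoothness and convexity give

$$A_sF(u_s)\le A_{s-1}F(u_{s-1})+a_s\big(F(y^+)-B_s\big)+a_s\langle\nabla F(x_s),z_s-y^+\rangle+\tfrac14\|z_s-z_{s-1}\|^2 .$$

The projection step gives

$$a_s\langle g_s,z_s-y^+\rangle\le\tfrac12\|z_{s-1}-y^+\|^2-\tfrac12\|z_s-y^+\|^2-\tfrac12\|z_s-z_{s-1}\|^2 .$$

Now use $g_s=\nabla F(x_s)+e_s$ and $-a_s\langle e_s,z_s-z_{s-1}\rangle\le a_s^2\|e_s\|^2+\frac14\|z_s-z_{s-1}\|^2$. We obtain

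$$V_s\le V_{s-1}-a_sB_s-a_s\langle e_s,z_{s-1}-y^+\rangle+a_s^2\|e_s\|^2 .$$

Let $I_s$ indicate that (5) has held in all slots of this call up to and including the current one. It is known before the slot starts, and it is non-increasing. Young's inequality gives

$$a_s\|b_s\|\,\|z_{s-1}-y^+\|\le V_{s-1}/R+Ra_s^2\|b_s\|^2/2 .$$

By Lemma 3 and $R\ge2$, on $\{I_s=1\}$ we have

$$\mathbb E[V_s\mid\mathcal F_{s-1}]\le(1+1/R)V_{s-1}-a_sB_s+a_s^2\omega S_s ,$$

where

$$\omega=\frac{225\Lambda^2R}n+\frac2{nr}\le\frac{241\beta\Lambda^2R}n .$$

By (6), $S_s\le4\hat L(B_s+G)+d\eta^2$. Moreover,

$$4\hat La_R\omega\le\frac{241\cdot225}2\cdot\frac{\beta\Lambda^2\hat L}{\lambda n}\le\frac1{12}.$$

The term $-a_sB_s$ therefore absorbs the part of $S_s$ that contains $B_s$. On $\{I_s=1\}$,

$$\mathbb E[V_s\mid\mathcal F_{s-1}]\le(1+1/R)V_{s-1}+\frac{a_s}{12}\Big(G+\frac{d\eta^2}{4\hat L}\Big).$$

Multiply by $I_s$ and iterate, using $V_s\ge0$, $(1+1/R)^R\le e$ and $V_0\le G/\lambda\le A_RG/12$. Conditionally on the start of the epoch,

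$$\mathbb E\big[I_R\big(F(u_R)-F(y^+)\big)\big]\le\frac G2+\frac{d\eta^2}{16\hat L}.$$

Initially $G\le L\varrho^2$, and $d\eta^2/\hat L\le2^{-\Lambda}L\varrho^2$. So after $\Lambda$ epochs, the expected gap multiplied by the final indicator is at most $2^{1-\Lambda}L\varrho^2$.

Combine this with strong convexity, Markov's inequality and Lemmas 2 and 3. For the actual run and any $\rho'>0$,

$$\mathbb P\{\|\texttt{Prox}(y)-y^+\|>\rho'\}\le2\Lambda n\delta_0+(2n+8d)Ne^{-\Lambda}+2^{2-\Lambda}\kappa(\varrho/\rho')^2.\tag{7}$$

A failed call is counted in the event on the left. This bound uses only the marginal law of the masks during the call.

### D.2 A trajectory that does not depend on the masks

Let $\tilde x^k,\tilde v^k,\tilde y^k$ be the iterates of Algorithm 2 with `Prox` replaced by the exact map $y\mapsto y^+$, using the same shifts $U_k$. They are independent of the masks.

The Moreau envelope $\phi(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ is $\lambda$-smooth and has minimizer $x^*$. It is strongly convex with constant $\mu\lambda/(\mu+\lambda)\ge\theta^2\lambda$, and $y^+=y-\nabla\phi(y)/\lambda$. So each iteration is the step in A.4, followed by a perturbation of $x'$ of norm at most $\rho\sqrt d$.

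The function $\sqrt{\phi-\phi(x^*)}$ is $\sqrt{\lambda/2}$-Lipschitz, and the perturbation of $v'$ is $1/\theta$ times that of $x'$. Rounding therefore changes $\sqrt\Psi$ by at most $\sqrt\lambda\,\rho\sqrt d$. Since $\Psi(x^0,x^0)\le\lambda D^2$,

$$\sqrt{\Psi(\tilde x^k,\tilde v^k)/\lambda}\le(1-\theta)^{k/2}D+2\rho\sqrt d/\theta .$$

The distances of $\tilde x^k$ and $\tilde v^k$ from $x^*$ are at most $\frac{\sqrt2}\theta\sqrt{\Psi/\lambda}$, and $\tilde y^k$ is a convex combination of them. All three points thus lie within

$$\frac{\sqrt2}\theta(1-\theta)^{k/2}D+\frac{\varepsilon D}2$$

of $x^*$. This is always at most $\varrho$, and it is at most $\varepsilon D$ for $k=k_{\max}$.

### D.3 The actual trajectory coincides with it

Put $\rho'=\rho\delta/(4dk_{\max})$. For each $k$, consider the hypothetical call `Prox`$(\tilde y^k)$ that uses the masks and server coins of iteration $k$. These are independent of $\tilde y^k$, so (7) applies.

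The quantities $N$, $k_{\max}$ and $\varrho/\rho'$ are bounded by fixed polynomials in $\Lambda$ and $nd\kappa H/(\varepsilon\delta)$. For large $C_0$, the last two terms of (7) therefore sum to at most $\delta/(2k_{\max})$.

The shift $U_k$ is independent of $\tilde y^k$. Except with probability $2d\rho'/\rho=\delta/(2k_{\max})$, the rounding map is constant on the ball of radius $\rho'$ around $(\tilde y^k)^+$.

A union bound, which needs no independence between calls, shows that all these events hold together with probability at least $1-\delta-nT\delta_0$. On their intersection, induction gives $x^k=\tilde x^k$ and $v^k=\tilde v^k$ for every $k$.

Finally, $T=2\Lambda Hk_{\max}=O(\Lambda^2H\sqrt{\lambda/\mu})$. Substituting $\lambda$ gives the stated bound. ∎

## E Proof of Theorem 3

With the convention $x_0=1$, consider

$$f(x)=\frac\mu2\|x\|^2+\frac\gamma2\sum_{l=1}^{d}(x_l-x_{l-1})^2 .$$

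Its minimizer is

$$x^*_l=\frac{\cosh((d+\frac12-l)\vartheta)}{\cosh((d+\frac12)\vartheta)},\qquad2\cosh\vartheta-2=\mu/\gamma .$$

Thus $\vartheta\le\sqrt{\mu/\gamma}$, the sequence $x_l^*$ decreases, and $x^*_{l+k}\ge e^{-k\vartheta}x_l^*$.

Let $k=\lfloor\sqrt{\gamma/\mu}\rfloor$. Both choices of $\gamma$ below give $k\le d/2$. Any $x$ supported on $[k]$ then satisfies

$$\|x-x^*\|^2\ge e^{-2}\sum_{l\le d-k}(x_l^*)^2\ge\frac{e^{-2}}2\|x^*\|^2>\frac{\|x^*\|^2}{16}.$$

*First instance.* Take $f_i=f$ and $\gamma=(L-\mu)/4$. The support grows by at most one coordinate per round, so at least $k+1\ge\sqrt{\kappa-1}/2$ rounds are needed.

*Second instance.* Take

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{l\equiv i\ (\mathrm{mod}\ n)}(x_l-x_{l-1})^2 .$$

Each $f_i$ is convex and $L$-smooth, and $\gamma=(L-\mu)/(2n)$.

Let $t_0=0$. Let $t_l$ be the first round after $t_{l-1}$ in which the worker $i\equiv l$ has coordinate $l$ in its mask. By induction, all messages before round $t_l$ vanish on the coordinates $l,\dots,d$.

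Condition on the entire transmission histories of coordinates $1,\dots,l-1$ for all workers. These determine $t_1,\dots,t_{l-1}$. The remaining coordinates are still exchangeable. So for $l\le k+1$, coordinate $l$ belongs to any given mask with conditional probability at most $m/(d-l+1)\le2/\alpha$.

Hence $t_l-t_{l-1}$ conditionally dominates a uniform variable on $[0,\alpha/2]$. A sum of $k+1$ independent such variables has median $\alpha(k+1)/4$. With probability at least $1/2$,

$$t_{k+1}\ge\frac\alpha4(k+1)\ge\frac\alpha4\max\Big\{1,\sqrt{\frac{\kappa-1}{2n}}\Big\}.$$

Choosing the instance with the larger bound proves the theorem. ∎

## F Proof of Theorem 4

If $\alpha<16$, gradient descent with $H=\tilde O(1)$ rounds per exact gradient suffices. Assume $\alpha\ge16$. Put

$$\gamma=\frac{\varepsilon}{25L},\qquad S=\Big\lceil\frac{250L\Delta_0}{\varepsilon^2}\Big\rceil,\qquad\Lambda=\lceil C_0\log(2ndS)\rceil .$$

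Take $H$ and $M$ from Theorem 1 with $\delta_0=e^{-\Lambda}$. Its proof is valid from any history.

**The masks forget quickly.** Consider two histories that differ by the transposition of coordinates $j$ and $j'$. Couple their continuations by that transposition until neither coordinate appears in the last $K$ masks. At that moment the histories agree, and we continue them identically.

In each block of $K$ rounds, both coordinates are absent with conditional probability at least $(1-8/\alpha)^K\ge e^{-12}$. Every permutation is a product of fewer than $d$ transpositions. Averaging over permutations shows the following. After $\tau=O(\alpha\Lambda)$ rounds, the conditional law of the future masks is within $de^{-\Lambda}$, in total variation, of a regular exchangeable law.

**The method.** We use the recursive estimator with normalized steps of Fang et al. (2018). Set

$$W=1,\qquad\eta=\frac{L\gamma}{\sqrt d},\qquad R=\Big\lfloor\min\Big\{\frac H{12\Lambda M},\frac{\sqrt{n/\beta}}{23\Lambda}\Big\}\Big\rfloor .$$

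An epoch starts by broadcasting the current point $x_0$ for $H+\tau$ rounds, which gives $g_0=\nabla f(x_0)$. It then makes the $R+1$ steps

$$x_{s+1}=x_s-\gamma g_s/\|g_s\|,\qquad s=0,\dots,R,$$

staying put if $g_s=0$. For $s\ge1$, it sets $g_s=g_{s-1}+h_s$, where $h_s$ is given by (3) with $\Delta_s^i=\nabla f_i(x_s)-\nabla f_i(x_{s-1})$. If $R=0$, there is no sampling window. After $S$ steps in total, the method returns a uniformly chosen point among those from which a step was taken.

**Analysis.** By the forgetting bound and Lemma 2, each epoch can be coupled, conditionally on the past, with an ideal epoch. The entries of $\Delta_s^i$ are at most $\sqrt nL\gamma\le2^\Lambda\eta$, so Lemma 3 applies, with $S_s\le2L^2\gamma^2$. In fact the proof of that lemma gives (5) with $\frac1n\sum_i\|\Delta^i_s\|^2\le L^2\gamma^2$ in place of $S_s$. For large $C_0$, the total probability of an irregular window, a failed coupling, a failed selection or a violation of this bias bound is at most $1/8$.

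In the ideal process, let $I_s$ indicate that the bias bound has held so far. The error $g_s-\nabla f(x_s)$ is the sum of the $e_l$ in the current epoch. Splitting it into martingale and bias parts gives

$$\mathbb E\big[I_s\|g_s-\nabla f(x_s)\|^2\big]\le\Big(\frac{8R}{nr}+\frac{450\Lambda^2R^2}n\Big)L^2\gamma^2\le\frac{514\beta\Lambda^2R^2}nL^2\gamma^2\le L^2\gamma^2 .$$

Smoothness gives

$$f(x_{s+1})\le f(x_s)-\gamma\|\nabla f(x_s)\|+2\gamma\|g_s-\nabla f(x_s)\|+L\gamma^2/2 .$$

Multiply by $I_s$ and sum over all $S$ steps. The function values telescope because the indicators are non-increasing. With $I$ the final indicator,

$$\mathbb E\big[I\|\nabla f(\hat x)\|\big]\le\frac{\Delta_0}{\gamma S}+\frac52L\gamma\le\frac\varepsilon5 .$$

By Markov's inequality, the failure probability is at most $1/5+1/8<1/3$.

Each epoch takes $\tilde O(\alpha)$ rounds and makes $R+1=\tilde\Omega(\min\{\alpha,\sqrt n\})$ steps. This gives the stated complexity. ∎
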